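# The unrolling depth needed to remove distribution shift in linear hybrid simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much interaction with the resolved solver is needed to train a closure that does not cause distribution shift. The dynamics are linear and discrete in time, the closure is linear and memoryless, and the data are exact on a low-dimensional invariant subspace. The powers of both the resolved solver and the true dynamics are bounded by $Ke^{-\gamma t}$. Training may call the solver and its adjoint in $k$ sequential rounds, with about $m^{1-\epsilon}$ calls in total in dimension $m$. For fixed $k\ge1$, sufficiently large $K$ and $m\to\infty$, we prove that the best worst-case growth exponent of a simulator that fits the data is $-\gamma+\Theta(\epsilon\log K/k)$. The lower bound holds with high probability for every adaptive randomized procedure and does not restrict the size of the closure. In particular, no one-step regularizer within this budget removes exponential error growth in general. For deterministic training without adjoint calls, in sufficiently high dimension, the depth needed for stability is $\frac1{2\gamma}\log\frac1\gamma+O_K(1/\gamma)$ as $\gamma\to0$. Adjoint calls or random probes remove this logarithmic factor.

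**Key words.** hybrid simulation, distribution shift, unrolled training, matrix-vector complexity, simultaneous stabilization

**MSC codes.** 68T99, 65Y20, 93D15

## 1. Introduction

Many simulation codes combine a resolved solver with a closure learned from data. The closure is trained on states produced by the true dynamics and is then evaluated on states produced by the simulator. If the training states fill only a small part of the state space, the simulation can leave that part exponentially fast, even when the training error is tiny.

Zhao and Li [1] formalized this distribution shift and proposed a tangent-space regularized estimator to control it. They allow the resolved model to be a gray box that supplies values and gradients. Their penalty looks one step ahead, which avoids differentiating through a long simulation. For linear dynamics, their error bound contains a term proportional to $\lambda^{-1/2}e^{e_1T}$, where $\lambda$ is the penalty strength and $e_1$ is the growth rate of the learned simulator. The penalty thus reduces the coefficient of an exponential, but the exponential remains. The usual alternative is to unroll the solver for several steps during training [2, 3, 4], sometimes with forward evaluations only [3, 5].

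The closest lower bound comes from imitation learning. Simchowitz, Pfrommer and Jadbabaie [6] show that smooth deterministic policies suffer exponential error growth even when the open-loop and expert dynamics are both stable. Their learner cannot interact with the dynamics, and they point out that full knowledge of the dynamics removes the obstruction. Zhang et al. [7] avoid it by changing the policy class or the data. A gray box lies between no access and full knowledge, which raises the question: *how many sequential calls to the resolved solver are needed before any training method can remove distribution shift?*

In this paper we answer this question up to constant factors for linear dynamics and linear memoryless closures. Suppose that the resolved solver and the true dynamics both decay at rate $\gamma$ with transient amplification at most $K$, where $K$ exceeds a constant. In high dimension $m$, with a budget of about $m^{1-\epsilon}$ calls in $k$ rounds, the best guaranteed growth exponent lies between

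$$-\gamma+\frac{\epsilon\log K}{14(k+1)}\qquad\text{and}\qquad-\gamma+\frac{3\epsilon\log K}{k}.$$

Polynomially many parallel calls can therefore replace only a constant factor of the depth, unless their number is nearly linear in $m$. We also determine the leading term, including its constant, of the depth needed by deterministic training without adjoint calls.

Several ingredients come from earlier work. The use of a simultaneous stabilization obstruction follows [6], and its connection with omitted values of analytic functions is classical [8]. Reducing adaptive matrix-vector algorithms to block Krylov data is the method of Chewi et al. [9], refined in [10]. Trade-offs between rounds and measurements for matrix recovery appear in [11]. Our algorithms use projections in a Lyapunov inner product, as in model reduction [12, 13], and products of independent sketches, as in spectrum estimation [14]. The main new step is to control closures of arbitrary norm, which can amplify very weak information from random calls.

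Section 2 formulates the problem and gives an example. Section 3 contains the lower bounds and the algorithms. Three auxiliary lemmas are proved in Appendix A.

## 2. Mathematical formulation of gray-box training

### 2.1. The resolved and unresolved components

We consider the discrete-time form of the linear model in [1],

$$u_{t+1}=Au_t+By_t,\qquad y_t=C^*u_t,\qquad u_t\in\mathbb R^m,\quad y_t\in\mathbb R^n. \tag{2.1}$$

Put $M=A+BC^*$. The training states span an $M$-invariant subspace $V$ of dimension $l$, with orthonormal basis $E\in\mathbb R^{m\times l}$. Norms are Euclidean unless indicated otherwise.

**Assumption 2.1.** For some $K>1$ and $\gamma\ge0$, with $\rho=e^{-\gamma}$,

$$\|A^t\|\le K\rho^t,\qquad \|M^t\|\le K\rho^t\qquad\text{for all }t\ge0.$$

This is stronger than stability on $V$ alone, so our lower bounds are not caused by an instability of the physical system.

The *shift exponent* of a closure $\hat C$ is the logarithm of the spectral radius of the simulator,

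$$\sigma(\hat C)=\log\operatorname{spr}(A+B\hat C).$$

To relate it to [1], start both dynamics from a bounded data distribution perturbed by an arbitrarily small nondegenerate Gaussian. Then $\mathbb E|u_t|$ stays bounded, while $\mathbb E|\hat u_t|$ is comparable to $\|(A+B\hat C)^t\|$. If $\sigma>0$, the 1-Wasserstein distance between the two laws grows with exponent $\sigma$. This is distribution shift as defined in [1].

Multiplying $A$ and $B$ by $\rho$ subtracts $\gamma$ from every shift exponent. We use this to normalize $\gamma=0$ in several proofs.

### 2.2. Training procedures and their depth

A *procedure of depth $k$ with $Q$ calls* receives $K,\gamma,B,E,C^*E$ and $ME$. It thus has exact and unlimited data on $V$. In each of $k$ rounds it submits a batch of vectors, and for each vector $x$ it receives either $Ax$ (a forward call) or $A^Tx$ (an adjoint call). Batches may depend on earlier answers and on random numbers, and they contain at most $Q$ vectors in total. Computation is otherwise unrestricted. The output is a matrix $\hat C$.

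We say that $\hat C$ *fits the data* if

$$\|(\hat C-C^*)E\|\le\tfrac12\|C^*E\|,$$

and that it fits *exactly* if the left side is zero. Some requirement of this kind is needed, since $\hat C=0$ has $\sigma\le-\gamma$.

The estimator of [1] has depth at most one. The model also covers unrolled training with any number of epochs. Suppose that $k$-step rollouts start from the data, possibly with injected noise taken from the columns of a matrix $Z$. The vectors $A^j[E,B,Z]$, $j\le k$, determine every such rollout for every closure. Minimizing any loss built from these rollouts is therefore a procedure of depth $k$ with forward calls only.

### 2.3. An example of distribution shift

Consider two species transported around a periodic channel of $L=2d+1$ cells, $d\ge1$. Their basis vectors are $e_j$ and $f_j$, $|j|\le d$. Define

$$A_\tau e_j=e_{j+1},\quad A_\tau f_j=f_{j+1}\quad(j<d),\qquad A_\tau e_d=-A_\tau f_d=\tau(e_{-d}+f_{-d}). \tag{2.2}$$

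Take $V=\operatorname{span}(e_0)$, $B=-e_1$ and $C^*=(e_0-f_0)^T$. Then $C^*e_0=1$ and $Me_0=0$.

For a polynomial $F$ with $F(0)=1$, let $\operatorname{gr}(F)$ be the largest reciprocal modulus of its zeros, or $0$ if it has none.

**Proposition 2.2.** *If $K\ge2$ and $0\le\tau\le K/2$, this problem satisfies Assumption 2.1 with $\gamma=0$. For $\hat C=c^T$, we have $\sigma(\hat C)=\log\operatorname{gr}(F)$, where*

$$F(w)=1+\sum_{t\ge1}(c^TA_\tau^te_0)\,w^t. \tag{2.3}$$

*If $c=\sum_jc_je_j$, then*

$$F=\psi_++\tau w^L\psi,\qquad \psi_+=1+\sum_{j=1}^dc_jw^j,\qquad \psi=\sum_{|j|\le d}c_jw^j. \tag{2.4}$$

*Proof.* Both $A_\tau$ and $M$ move each cell to the next one. On leaving cell $d$, both apply the block $T$ below. On leaving cell $0$, $M$ also applies $S$:

$$T=\tau\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$

We have $T^2=TS=0$ and $ST=T$. Hence every power of $A_\tau$ or $M$ is a block permutation with blocks $I,S,T$ or $0$, and has norm at most $\max(\sqrt2,2\tau)\le K$.

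Since $A_\tau$ is nilpotent and $B=-A_\tau e_0$, the matrix determinant lemma gives $\det(I-w(A_\tau+Bc^T))=F(w)$. Finally, $A_\tau^te_0=e_t$ for $t\le d$, $A_\tau^{L+j}e_0=\tau(e_j+f_j)$ for $|j|\le d$, and all later powers vanish. This gives (2.4). ∎

If the least squares estimator is $(1+\delta)e_0^T$, the formula in [1] gives the regularized estimator $c_0e_0^T$ with $c_0=1+\delta/(1+\lambda)$. Then $F=1+\tau c_0w^L$. For $d=1$ and $\tau=K/2$, after rescaling to a general $\gamma$, the shift exponent tends to $-\gamma+\frac13\log(K/2)$ as $\lambda\to\infty$. This is positive for large $K$, although the fit becomes exact.

## 3. Theoretical analysis and algorithms

### 3.1. A lower bound for all training procedures

**Theorem 3.1.** *For all $\eta,\epsilon\in(0,1)$ there are constants $K_0(\eta)$ and $m_0(\eta,\epsilon)$ with the following property. Let $K\ge K_0$, $\gamma\ge0$, $m\ge m_0$, and*

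$$(k+1)^2(Q+1)\le m^{1-\epsilon}.$$

*There is a distribution over problems satisfying Assumption 2.1, with $l=n=1$, $\|B\|\le1$ and $\|C^*\|=\sqrt2$, such that for every procedure of depth $k$ with $Q$ calls, with probability at least $1-\eta$, either $\hat C$ does not fit the data or*

$$\sigma(\hat C)\ge-\gamma+\frac{\epsilon\log K}{14(k+1)}. \tag{3.1}$$

Thus removing distribution shift within this budget requires $k+1\ge\epsilon\log K/(14\gamma)$. When $\gamma=0$, no depth within the budget suffices.

A single channel placed in a large space would have low rank, and random calls would find it at once. We therefore hide it among many others. Normalize $\gamma=0$ and set

$$h=k+1,\quad J=\lfloor1/\epsilon\rfloor,\quad d=2h(2J+1),\quad R=\lceil6/\eta\rceil,\quad s=\Big\lfloor\frac m{2LR}\Big\rfloor,\quad N=Rs.$$

A channel of *type* $\vartheta\in\{1,\dots,R\}$ is (2.2) with $\tau=K/(2\vartheta)$. Let $A'$ be block diagonal, with $s$ channels of each type and a zero block that brings the dimension to $m$.

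Choose $\theta$ uniformly in $\{1,\dots,R\}$ and mark the first channel of type $\theta$. Place $V$, $B$ and $C^*$ in the marked channel as in Section 2.3. Finally, rotate the whole problem by an independent Haar-distributed orthogonal matrix $U$.

By Proposition 2.2, this problem satisfies Assumption 2.1. Let $c\in\mathbb R^{2L}$ be the component of $U^T\hat C^T$ in the marked channel. The determinant calculation above gives $\sigma(\hat C)=\log\operatorname{gr}(F_{\theta,c})$, where $F_{\theta,c}$ is (2.3) for type $\theta$. The closure fits exactly when required by our definition, that is, if and only if $|c^Te_0-1|\le1/2$.

The proof uses three lemmas. The first describes what a procedure can produce.

**Lemma 3.2.** *Put $p=2L(Q+1)$ and suppose $s\ge16p$. The law of $(\theta,c)$ is within total variation distance*

$$O\Big(Jp/s+\sqrt{p/N}+\sqrt{p\,(p/N)^J}\Big) \tag{3.2}$$

*of the law of $(\theta,\bar c+\zeta)$, where:*

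1. *$\bar c\in\operatorname{span}\{e_j\}$ is independent of $\theta$;*
2. *conditionally on a collection of variables that includes $\theta$ and $\bar c$, the vector $\zeta$ is centered Gaussian and orthogonal to $e_j$ for $|j|\le d/2$.*

*The implied constant is absolute.*

The second says that $\bar c$ cannot work for three types at once.

**Lemma 3.3.** *There is $\kappa_R>0$, depending only on $R$, such that if $\bar c\in\operatorname{span}\{e_j\}$ and $|\bar c^Te_0-1|\le1/2$, then*

$$\operatorname{gr}(F_{\vartheta,\bar c})\ge(\kappa_RK)^{1/L}$$

*for all but at most two types $\vartheta$.*

The covariance of $\zeta$ may be large and may depend on $\theta$. The third lemma shows that this does not help.

**Lemma 3.4.** *Let $F_0$ be a real polynomial with $F_0(0)=1$. Let $H$ be a real polynomial with centered, jointly Gaussian coefficients that is divisible by $w^\nu$, $\nu\ge1$. For an absolute constant $C_0\ge1$ and all $\beta\in(0,1)$,*

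$$\mathbb P\big(\operatorname{gr}(F_0+H)<(\beta/C_0)^{2/\nu}\operatorname{gr}(F_0)\big)\le\beta.$$

*Proof of Theorem 3.1.* We have $L\le13hJ$. The hypothesis on $Q$ then gives $p/s=O_{\eta,\epsilon}(m^{-\epsilon})$ and $p=O_\epsilon(m^{1-\epsilon})$. Since $(J+1)\epsilon>1$, the quantity (3.2) is at most $\eta/3$ for $m\ge m_0(\eta,\epsilon)$.

It remains to consider $c=\bar c+\zeta$. The fit depends only on $\bar c$. By independence and Lemma 3.3, the probability that $\bar c$ fits and $\operatorname{gr}(F_{\theta,\bar c})<(\kappa_RK)^{1/L}$ is at most $2/R\le\eta/3$.

By (2.3), $F_{\theta,c}-F_{\theta,\bar c}$ is conditionally centered Gaussian and divisible by $w^{d/2+1}$, where $d/2+1\ge L/4$. Apply Lemma 3.4 conditionally with $\beta=\eta/3$. Altogether, with probability at least $1-\eta$, either the fit fails or

$$\operatorname{gr}(F_{\theta,c})\ge(\kappa K)^{1/L},\qquad \kappa=\kappa_R\big(\eta/(3C_0)\big)^8.$$

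Take $K_0=\max(2,\kappa^{-14})$. Then $\kappa K\ge K^{13/14}$, and $L\le13h/\epsilon$ gives (3.1). ∎

**Remark 3.5.** On these problems, any fitting error excites the instability without a perturbation of the initial state. Write $\hat M=A+B\hat C$ and $E=v$, and normalize $\gamma=0$. Then

$$\hat Mv=(\hat Cv-1)B,\qquad (I-w\hat M)^{-1}B=\frac{(I-wA)^{-1}B}{F_{\theta,c}(w)}.$$

The numerator never vanishes. Hence $\limsup_t t^{-1}\log|\hat M^tv|=\sigma(\hat C)$ whenever $\hat Cv\ne1$.

### 3.2. Algorithms that attain the bound

We extend the closure from $V$ along an oblique projection. The next lemma gives a criterion for choosing it. Inner products are Hermitian, and $\|x\|_P^2=\langle Px,x\rangle$.

**Lemma 3.6.** *Under Assumption 2.1, let $r>\rho$ and $X(w)=(I-wA)^{-1}E$ for $|w|\le1/r$.*

1. *Suppose $W\in\mathbb R^{m\times l}$ and $W^TX(w)$ is invertible throughout this disc. Put $\Pi=E(W^TE)^{-1}W^T$. Then $\hat C=C^*\Pi$ fits exactly and $\sigma(\hat C)<\log r$.*
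2. *Suppose $P\succeq I$ and $D=P-r^{-2}A^TPA\succeq0$. For $\xi\in\mathbb C^l$, $v=E\xi$ and $x=X(w)\xi$,*

$$2\operatorname{Re}\langle Pv,x\rangle\ge\|v\|_P^2+\langle Dx,x\rangle.$$

*Proof.* The simulator is $M\Pi+A(I-\Pi)$. It preserves $V$, where its eigenvalues have modulus at most $\rho$. An eigenvalue $z$ with $|z|\ge r$ would therefore give $x\ne0$ with $W^Tx=0$ and $Ax-zx$ in the complexification of $V$. Then $x=X(1/z)\xi$ for some $\xi\ne0$, which contradicts invertibility.

For the second part, $x-v=wAx$, so $\|x-v\|_P^2\le\|x\|_P^2-\langle Dx,x\rangle$. Expanding the left side proves the claim. ∎

> **Algorithm 1 (unrolled oblique extension).** *Input:* a horizon $d$, a radius $r$, and a closure $\tilde C$ fitted on $V$.
>
> 1. Compute $AE,\dots,A^dE$ by forward calls.
> 2. Compute $W=PE$, where $P=\sum_{j=0}^dr^{-2j}(A^T)^jA^j$, by Horner's rule with adjoint calls.
> 3. Return $\hat C=\tilde C\Pi$, with $\Pi=E(W^TE)^{-1}W^T$.

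**Theorem 3.7.** *Let Assumption 2.1 hold.*

1. *With exact data and $r=\rho K^{1/(d+1)}$, Algorithm 1 has depth $2d$, makes $2dl$ calls, fits exactly, and achieves*
$$\sigma<-\gamma+\frac{\log K}{d+1}.$$
2. *Fix $k\ge1$, $l$, $K$ and $\epsilon\in(0,1)$. There is a randomized procedure of depth $k$ with $o(m^{1-\epsilon})$ forward calls and no adjoint calls that fits exactly and achieves*
$$\sigma<-\gamma+\frac{3\epsilon\log K}{k}$$
*with probability tending to one as $m\to\infty$, uniformly over problems.*

The second part matches Theorem 3.1 in $k$, $K$ and $\epsilon$ up to an absolute factor. The norm of its closure may grow with $m$, which is why we placed no bound on the closure in Theorem 3.1.

*Proof.* For Algorithm 1,

$$D=I-r^{-2(d+1)}(A^T)^{d+1}A^{d+1}\succeq0.$$

Lemma 3.6 gives

$$\operatorname{Re}\langle W\xi,X(w)\xi\rangle\ge\tfrac12|\xi|^2\qquad(|w|\le1/r), \tag{3.3}$$

and the first part follows.

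For the second part, normalize $\gamma=0$. Let $a\ge1$ be the largest integer with $\nu:=2a-1<1/\epsilon$, so that $3a\ge1/\epsilon$. Put $d=ak$ and $r=K^{1/(d+1)}$. Choose $\epsilon<\epsilon'<1/\nu$ and $q=\lceil m^{1-\epsilon'}\rceil$.

Draw independent standard Gaussian matrices $G_1,\dots,G_\nu\in\mathbb R^{m\times q}$, and compute $A^j[E,G_1,\dots,G_\nu]$ for $j\le k$. This takes $k$ rounds and $k(l+\nu q)$ calls. With $S_i=G_iG_i^T/q$, both $A^jS_i$ and its transpose are now known for $j\le k$.

For $j\le d$, write $j=j_1+\dots+j_a$ with $0\le j_i\le k$, and estimate $(A^T)^jA^jE$ by

$$\hat Y_j=\big(S_1(A^T)^{j_1}\big)\cdots\big(S_a(A^T)^{j_a}\big)\big(A^{j_1}S_{a+1}\big)\cdots\big(A^{j_{a-1}}S_\nu\big)A^{j_a}E.$$

For vectors $x,y$ independent of $S_i$, the Gaussian moment formulas give

$$\mathbb E|S_ix|^2=\Big(1+\frac{m+1}q\Big)|x|^2,\qquad \mathbb E\big(x^T(S_i-I)y\big)^2\le\frac2q|x|^2|y|^2.$$

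Replace the factors $S_i$ by $I$ one at a time, from right to left. The deterministic factors between them have norm at most $K^2$. For every fixed unit vector $x$, each entry of $x^T(\hat Y_j-(A^T)^jA^jE)$ therefore has mean square $O(m^{\nu-1}/q^\nu)=o(1)$.

Set $\hat W=\sum_{j\le d}r^{-2j}\hat Y_j$. Since $\|A^t\|\le K$ and $r>1$,

$$\mathbb E\sup_{|w|\le1/r}\|(\hat W-W)^TX(w)\|\le\sum_{t\ge0}r^{-t}\,\mathbb E\|(\hat W-W)^TA^tE\|=o(1).$$

By (3.3), $\hat W$ satisfies the first part of Lemma 3.6 with probability tending to one. Finally, $1/(d+1)\le3\epsilon/k$. ∎

At sufficient depth, Algorithm 1 also gives a trajectory bound with no dependence on the dimension or the final time. Its input may be the estimator of [1].

**Proposition 3.8.** *Let Assumption 2.1 hold with $\gamma>0$. Run Algorithm 1 with $d+1\ge2\gamma^{-1}\log K$ and $r=\sqrt\rho$. Put $\Theta=4K^2(1-\rho)^{-5/2}$. If $\|B(\tilde C-C^*)E\|\le\delta\le1/(2\Theta)$ and $\hat u_0=u_0\in V$, then*

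$$\sup_t|\hat u_t-u_t|\le2K\Theta\,\delta\,|u_0|.$$

*Proof.* We have $\|A\|_P\le r$ and $I\preceq P\preceq K^2(1-\rho)^{-1}I$, and $\Pi$ is $P$-orthogonal. Put

$$a_t=\Pi\hat u_t-u_t,\qquad b_t=(I-\Pi)\hat u_t,\qquad \phi_t=B(\tilde C-C^*)\Pi\hat u_t.$$

Then

$$a_{t+1}=Ma_t+\Pi(Ab_t+\phi_t),\qquad b_{t+1}=(I-\Pi)(Ab_t+\phi_t).$$

Fix a final time $T$. Let $\Phi=\max_{t<T}\|\phi_t\|_P$ and $\mathcal E=\max_{t\le T}(|a_t|+|b_t|)$. Induction gives $\|Ab_t+\phi_t\|_P\le\Phi/(1-r)$ for $t<T$. Since $1-r\ge(1-\rho)/2$, it follows that $\mathcal E\le4K(1-\rho)^{-2}\Phi$.

Also $\Phi\le K(1-\rho)^{-1/2}\delta(K|u_0|+\mathcal E)$. Thus $\mathcal E\le\Theta\delta(K|u_0|+\mathcal E)$, which proves the bound. ∎

### 3.3. Training without adjoint calls or randomness

Theorem 3.7 gives stability at depth $O(1+\gamma^{-1}\log K)$ using either adjoint calls or random probes. With neither, the required depth is strictly larger.

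**Theorem 3.9.** *Let $K>1$ and $0<\gamma\le1/12$. Consider deterministic procedures with forward calls only, on problems satisfying Assumption 2.1.*

1. *If $k+1\ge\gamma^{-1}\log(4K^2/\sqrt\gamma)$, some procedure of depth $k$ with $kl$ calls always fits exactly and achieves $\sigma<0$.*
2. *Suppose that*
$$k+2\le\frac1\gamma\log\frac{\sqrt K-1}{8\sqrt\gamma},\qquad m\ge Q+k+\lceil1/\gamma\rceil+3.$$
*For every procedure of depth $k$ with $Q$ calls, there is a problem with $l=n=1$ on which the output either does not fit or has $\sigma\ge0$.*

For fixed $K$, both thresholds equal $\frac1{2\gamma}\log\frac1\gamma+O_K(1/\gamma)$. The second part applies to any deterministic minimization of a noise-free $k$-step rollout loss.

*Proof.* **Upper bound.** Put $\kappa=\sqrt\gamma/K$. Forward calls give

$$X_k(w)=\sum_{j\le k}w^jA^jE=(I-w^{k+1}A^{k+1})X(w).$$

The hypothesis on $k$ implies

$$|X_k(w)\xi-X(w)\xi|\le\tfrac\kappa4|X(w)\xi|\qquad(|w|\le1). \tag{3.4}$$

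Consider the closed convex set of real matrices $W$ satisfying $W^TE+E^TW\succeq2I$ and

$$\operatorname{Re}\langle W\xi,X_k(w)\xi\rangle\ge\tfrac35\kappa\,|W\xi|\,|X_k(w)\xi|\qquad(\xi\in\mathbb C^l,\ |w|\le1).$$

This set is determined by the answers to the calls.

To see that it is nonempty, take $P=\sum_{j\ge0}(A^T)^jA^j$. Then $I\preceq P\preceq\kappa^{-2}I$. Lemma 3.6, with $r=1$ and $D=I$, gives

$$\operatorname{Re}\langle Pv,x\rangle\ge\|v\|_P|x|\ge\kappa|Pv||x|.$$

By (3.4), $W=PE$ belongs to the set.

The procedure selects the element $W$ of least Frobenius norm. By (3.4) again, for $\xi\ne0$,

$$\operatorname{Re}\langle W\xi,X(w)\xi\rangle\ge\big(\tfrac35\cdot\tfrac34-\tfrac14\big)\kappa|W\xi||X(w)\xi|>0.$$

The first part of Lemma 3.6 now applies with $r=1$.

**Lower bound.** We construct $A/\rho$ and $B/\rho$ by a resisting-oracle argument. Start with orthonormal vectors $e_0,e_1$. Announce $E=e_0$, $B/\rho=-e_1$, $C^*e_0=1$ and $Me_0=0$.

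In round $i$, choose a unit vector $e_{i+1}$ orthogonal to the earlier $e_j$ and to all vectors submitted so far. Answer a call at $x$ by $\rho\sum_{j\le i}(e_j^Tx)e_{j+1}$.

Let $c^T$ be the output, $h=k+1$ and $\nu=\lceil1/\gamma\rceil$. Choose further orthonormal vectors $e_{h+1},\dots,e_{h+\nu}$, orthogonal to $c$, to all submitted vectors and to the earlier $e_j$. Define

$$\Sigma=\sum_{j<h+\nu}e_{j+1}e_j^T,\qquad S=I+zg^T,\qquad A/\rho=S\Sigma S^{-1},\qquad C^*=e_0^TS^{-1},$$

where $z\in\operatorname{span}(e_0,\dots,e_h)$ is a unit vector and $g=\sum_{j=h+1}^{h+\nu}g_je_j$.

Since $S^{-1}=I-zg^T$, every choice of $z$ and $g$ agrees with all the answers. Moreover, $M/\rho=S\Sigma(I-e_0e_0^T)S^{-1}$. Assumption 2.1 therefore holds if $(1+|g|)^2\le K$.

If the output does not fit, take $g=0$. Otherwise put $c_j=c^Te_j$ and $\tilde c=\sum_{j\le h}c_je_j$, and take $z=\tilde c/|\tilde c|$. Here $c_0\ge1/2$. As in Proposition 2.2,

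$$\det\big(I-w(A+Bc^T)/\rho\big)=\psi(w)+|\tilde c|\sum_{j=h+1}^{h+\nu}g_jw^j,\qquad \psi(w)=1+\sum_{j=1}^hc_jw^j. \tag{3.5}$$

The mean of $|\psi|^2$ on $|w|=\rho$ is at most $4|\tilde c|^2$. Hence some $w_0$ on the half of this circle where $\operatorname{Re}w_0^2\le0$ satisfies $|\psi(w_0)|^2\le8|\tilde c|^2$.

The real-linear map $g\mapsto\sum_jg_jw_0^j\in\mathbb C$ has smallest squared singular value

$$\frac12\Big(\sum_j\rho^{2j}-\Big|\sum_jw_0^{2j}\Big|\Big)\ge\frac{\rho^{2h+2}}2\Big(\frac{1-e^{-2}}{2\gamma}-2\Big)\ge\frac{\rho^{2h+2}}{8\gamma}.$$

Here we used $|1-w_0^2|\ge1$ and $\gamma\le1/12$. We can therefore make (3.5) vanish at $w_0$ with

$$|g|\le8\sqrt\gamma\,e^{\gamma(k+2)}\le\sqrt K-1.$$

The simulator then has an eigenvalue of modulus one. ∎

## 4. Conclusion

For linear hybrid simulation with a stable gray-box solver, the attainable shift exponent is governed by the depth of training. Within a budget of about $m^{1-\epsilon}$ calls, and for large $K$ and $m$, its excess over $-\gamma$ has order $\epsilon\log K/k$. A better one-step penalty cannot remove this excess. Adjoint calls and random probes each save a logarithmic factor in depth over deterministic forward unrolling.

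These are worst-case results for linear memoryless closures. They do not cover closures with memory or closures that call the solver at run time. The upper bounds require stability of the resolved solver, which [1] does not assume. The constant $K_0$ is not explicit, and the best constant in (3.1) remains open.

## Appendix A. Auxiliary results

### A.1. Proof of Lemma 3.2

We use two published facts.

- For $p\le\nu/2$, the first $p$ coordinates of a uniform unit vector in $\mathbb R^\nu$ are within total variation distance $O(p/\nu)$ of $\mathcal N(0,I/\nu)$ [15].
- A standard Gaussian $a\times b$ matrix, $a\le b$, has expected norm at most $\sqrt a+\sqrt b$. Its smallest singular value is below $\sqrt b-\sqrt a-t$ with probability at most $e^{-t^2/2}$ [16].

**Step 1: reduction to Gram matrices.** Let $z_0$ be the vector $e_0$ of the marked channel. Let $z_1,\dots,z_{Q+1}$ be independent standard Gaussian vectors in $\mathbb R^m$. A *word* $\omega$ is a product of factors $A'$ and $A'^T$. We claim that, given $\theta$, the vector $U^T\hat C^T$ has the law of

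$$\sum_{|\omega|\le h}\ \sum_{i=0}^{Q+1}a_{\omega,i}\,\omega z_i. \tag{A.1}$$

Here the coefficients are a function of the Gram matrix of the vectors $\omega z_i$ and of independent auxiliary randomness. This function depends only on the procedure.

To prove the claim, reveal $U$ gradually. Keep an orthonormal basis $x_1,\dots,x_j$ of the span of all vectors seen or submitted, together with $x_i'=U^Tx_i$. Given the history, $U$ is uniform subject to these constraints. There are two kinds of update.

- If a submitted vector leaves the span, the preimage of its new direction is uniform on the unit sphere of $\{x_i'\}^\perp$. Generate it by orthonormalizing a fresh $z_i$.
- If an unrotated answer leaves the span of the $x_i'$, the image of its new direction is uniform on the unit sphere of $\{x_i\}^\perp$. Generate it from the auxiliary randomness.

Treat the inputs $z_0$ and $-A'z_0$ as answers, and the output as a submission. Process all submissions of a round before its answers. Each $x_i'$ is then a formal combination of the vectors $\omega z_i$, with coefficients computed from inner products alone. Word length starts at one and increases by at most one per round. This proves (A.1).

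**Step 2: the information in the Gram matrix.** Give $e_j$ level $|j|$ and every $f_j$ level $d$. Divide the coordinates of a channel into layers

$$\Lambda_0=\{\text{level}\le2h\},\qquad \Lambda_i=\{2hi<\text{level}\le2h(i+1)\},\quad 1\le i\le2J.$$

One factor of a word changes the level by at most one, and $\tau$ appears only between coordinates of level $d$. A word of length at most $2h$ therefore connects only equal or adjacent layers. Only its $\Lambda_{2J}\times\Lambda_{2J}$ entries depend on the type.

Collect the $\Lambda_i$-coordinates of $z_1,\dots,z_{Q+1}$ in a matrix $G_i\in\mathbb R^{p_i\times N}$, with one column per channel. Here $p_i\le p$. The coordinates in the zero block are included in the auxiliary randomness.

Write $G_i=W_i^{1/2}O_i$ with $W_i=G_iG_i^T$. The $O_i$ are independent uniform matrices with orthonormal rows, and they are independent of the $W_i$. Define

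$$\Gamma_i=O_{i-1}O_i^T,\qquad \Delta_i=(I-\Gamma_i\Gamma_i^T)^{1/2},\qquad \Omega_\vartheta=O_{2J}^{(\vartheta)}\big(O_{2J}^{(\vartheta)}\big)^T,$$

where $O_{2J}^{(\vartheta)}$ consists of the columns of type $\vartheta$. Let $\mathcal B$ be the collection of all $W_i$, $\Gamma_i$ and $\Omega_\vartheta$. It is independent of $\theta$. Let $y_i$ be the marked column of $O_i$.

Inner products between $\omega z_i$ and $\omega'z_j$ with $i,j\ge1$ are determined by $\mathcal B$ and the auxiliary randomness. Those involving $z_0$ require only $W_0^{1/2}y_0$, because $\omega^T\omega'z_0$ is supported in $\Lambda_0$ and does not depend on the type.

The coefficients in (A.1) are thus a function of $\mathcal B$, $y_0$ and the auxiliary randomness, and the function does not depend on $\theta$. Extend it by zero wherever it is undefined. For fixed coefficients, $\mathcal B$ and $\theta$, the marked component $c$ is an affine function of $(y_0,\dots,y_{2J})$.

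**Step 3: Gaussian approximation.** Condition on $\theta$ and $\mathcal B$, and generate $y_{2J},\dots,y_0$ in this order.

A simultaneous rotation of the type-$\theta$ columns of all the $O_i$ preserves $\mathcal B$. Hence $y_{2J}=\Omega_\theta^{1/2}\xi$, where $\xi$ consists of the first $p_{2J}$ coordinates of a uniform unit vector in $\mathbb R^s$.

Next condition also on $O_i,\dots,O_{2J}$. Multiplying $O_0,\dots,O_{i-1}$ on the right by an orthogonal matrix that fixes the rows of $O_i$ preserves the conditional law. Therefore

$$y_{i-1}=\Gamma_iy_i+\Delta_i\xi_i,$$

where $\xi_i$ is $\sqrt{1-|y_i|^2}$ times the first $p_{i-1}$ coordinates of a uniform unit vector in $\mathbb R^{N-p_i}$.

We make three changes to these transitions. The total variation cost is at most the sum of the expected distances between old and new transition kernels, with expectations taken under the original law.

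*First*, replace the law of $y_{2J}$ by $\mathcal N(0,\Omega_\theta/s)$. This costs $O(p/s)$.

*Second*, replace the $\xi_i$ by independent $\mathcal N(0,I/N)$ vectors. By [15], $\xi_i$ is within $O(p/N)$ of a centered Gaussian with covariance $a_iI/N$, where

$$a_i=\frac{N(1-|y_i|^2)}{N-p_i}.$$

The variable $|y_i|^2$ has the $\mathrm{Beta}(p_i/2,(N-p_i)/2)$ law, so $\mathbb E|a_i-1|=O(\sqrt p/N)$. Changing $a_i$ to one costs $O(\sqrt p\,|a_i-1|)$. Each transition thus costs $O(p/N)$ in expectation.

*Third*, in the transition producing $y_J$, subtract

$$\mu=\Gamma_{J+1}\cdots\Gamma_{2J}\,y_{2J}.$$

This Gaussian shift costs at most $\min(1,\sqrt N|\Delta_{J+1}^{-1}\mu|)$. The vector $\mu$ is obtained by applying the independent projections $O_i^TO_i$, $i=2J,\dots,J+1$, and then $O_J$, to a coordinate vector. Consequently,

$$\mathbb E|\mu|^2=\prod_{i=J}^{2J}\frac{p_i}N\le(p/N)^{J+1}.$$

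Also $\Gamma_{J+1}=W_J^{-1/2}G_JO_{J+1}^T$, and $G_JO_{J+1}^T$ is standard Gaussian. By [16] and Markov's inequality, $\|\Gamma_{J+1}\|\le1/2$ except with probability $O(\sqrt{p/N})$. The third change therefore costs $O\big(\sqrt{p/N}+\sqrt{p(p/N)^J}\big)$.

The three costs sum to (3.2).

**Step 4: the decomposition.** In the modified model, define $\bar y_{2J}=0$ and $\bar y_{i-1}=\Gamma_i\bar y_i+\Delta_i\xi_i$. Then

$$y_i=\bar y_i\quad(i\le J),\qquad y_i=\bar y_i+\Gamma_{i+1}\cdots\Gamma_{2J}\,y_{2J}\quad(i>J).$$

The variables $\mathcal B$, $\bar y$ and the auxiliary randomness are jointly independent of $\theta$, and they determine the coefficients in (A.1).

Let $\bar c$ be the contribution of $z_0$ and $\bar y$ to $c$. These inputs have level at most $d-2h$. Words of length at most $h$ act on them independently of the type and keep them in $\operatorname{span}\{e_j\}$. This proves the first assertion.

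Given $\theta$ and these variables, the remainder $\zeta$ is a linear function of the centered Gaussian vector $y_{2J}$. Its inputs have level greater than $2h(J+1)$. It is therefore supported on levels greater than $2h(J+1)-h=d/2$. ∎

### A.2. Proof of Lemma 3.3

Use (2.4) for $\bar c=\sum_jc_je_j$, and put

$$T(w)=-\frac K2\,\frac{w^L\psi(w)}{\psi_+(w)}.$$

This rational function vanishes at zero to order at least $d+1>L/2$, and $F_{\vartheta,\bar c}=\psi_+(1-T/\vartheta)$.

Suppose that three of the polynomials $F_{\vartheta,\bar c}$ have no zero in $|w|<b$. In this disc every zero of $\psi_+$ is then a pole of $T$, and $T$ omits the three corresponding values $\vartheta$.

Let $\pi$ be the universal covering map from the unit disc onto the Riemann sphere with these three values removed, normalized by $\pi(0)=0$. There are finitely many triples. Hence there is $\delta\in(0,1)$, depending only on $R$, such that $|\pi(z)|<1$ for $|z|\le\delta$.

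Lift $T=\pi\circ\tilde T$ with $\tilde T(0)=0$. The lift vanishes to the same order, so the Schwarz lemma gives $|\tilde T(w)|\le(|w|/b)^{L/2}$. On the disc $|w|\le t:=b\delta^{2/L}$, it follows that $|T|<1$ and that $\psi_+$ has no zero.

We claim that

$$\max_{|w|=t}|\psi/\psi_+|\ge\tfrac12. \tag{A.2}$$

Otherwise the function

$$\chi=\psi_+-\psi=1-c_0-\sum_{j=1}^dc_{-j}w^{-j}$$

satisfies $|\chi-\psi_+|<|\psi_+|/2$ on this circle, and so has winding number zero. Being a polynomial in $1/w$, it has no zero outside the circle, including at infinity.

The circle averages of $\log|\chi|$ and $\log|\psi_+|$ are therefore $\log|1-c_0|$ and $0$. Since $|\chi|>|\psi_+|/2$, we obtain $|1-c_0|>1/2$, a contradiction.

Now (A.2) and $|T|<1$ give $Kt^L<4$, that is, $b^{-L}>K\delta^2/4$. The lemma follows with $\kappa_R=\delta^2/4$. ∎

### A.3. Proof of Lemma 3.4

We use the Turán–Nazarov inequality [17]. If $g$ is a trigonometric polynomial of degree at most $D$ and $\mathcal E$ is a subset of the circle of normalized measure $\mu>0$, then

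$$\sup|g|\le(C_0/\mu)^{2D}\sup_{\mathcal E}|g|$$

for an absolute constant $C_0\ge1$.

We may assume that $F_0$ has a zero $w_0$ with $1/|w_0|=\operatorname{gr}(F_0)$. Let $H'$ be an independent copy of $H$, and set

$$F_\phi=F_0+H\cos\phi+H'\sin\phi.$$

Every $F_\phi$ has the law of $F_0+H$. Fix a realization of $H$ and $H'$.

Some $F_{\phi_0}$ vanishes on the segment $[0,w_0]$. Otherwise the loop $\phi\mapsto F_\phi(w_0)$ would be homotopic in $\mathbb C\setminus\{0\}$ to the constant loop $F_\phi(0)=1$. But this loop is an ellipse centered at zero, and if it avoids zero its winding number is $\pm1$. Hence $\operatorname{gr}(F_{\phi_0})\ge\operatorname{gr}(F_0)$.

Write $1/F_\phi=\sum_ta_t(\phi)w^t$. Since $w^\nu$ divides $H$ and $H'$, each $a_t$ is a trigonometric polynomial of degree at most $t/\nu$. Moreover, $\operatorname{gr}(F_\phi)=\limsup_t|a_t(\phi)|^{1/t}$.

Put $r=(\beta/C_0)^{2/\nu}\operatorname{gr}(F_0)$. Suppose that $\{\phi:\operatorname{gr}(F_\phi)<r\}$ has measure greater than $\beta$. Then there is $\mu>\beta$ such that, for all large $t$, the bound $|a_t|\le r^t$ holds on a set of measure at least $\mu$. The Turán–Nazarov inequality gives

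$$\operatorname{gr}(F_{\phi_0})\le(C_0/\mu)^{2/\nu}r<\operatorname{gr}(F_0),$$

a contradiction. The set therefore has measure at most $\beta$ for every realization. Averaging over $H$ and $H'$ completes the proof. ∎
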